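\documentclass[a4paper,onecolumn,journal]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,amsthm,bm,cite,booktabs}

\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PT{\mathcal{P}_{\mathcal{T}}}
\def\PN{\mathcal{P}_{\mathcal{T}^{\bot}}}
\def\cH{\mathcal{H}} \def\bH{\bar{\mathcal{H}}}
\def\cR{\mathcal{R}} \def\cK{\mathcal{K}} \def\cB{\mathcal{B}}
\def\ve{\bm{e}} \def\vA{\bm{A}} \def\vB{\bm{B}} \def\vD{\bm{D}}
\def\vF{\bm{F}} \def\vG{\bm{G}} \def\vM{\bm{M}} \def\vN{\bm{N}}
\def\vP{\bm{P}} \def\vQ{\bm{Q}} \def\vS{\bm{S}} \def\vU{\bm{U}}
\def\vV{\bm{V}} \def\vW{\bm{W}} \def\vX{\bm{X}} \def\vY{\bm{Y}}
\def\vZ{\bm{Z}} \def\vPhi{\bm{\Phi}} \def\vSigma{\bm{\Sigma}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
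\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of Matrix Completion with Prior Information
via Khintchine's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Zhang, Cui and Liu on
completing a low-rank matrix with the help of a correlated prior. The four
concentration estimates behind the original proof are replaced by one moment
bound, and the only result quoted is the matrix Khintchine inequality. We use
the averaged golfing scheme of Yan et al.\ and reduce its analysis to the row
and column sums of a nonnegative matrix. The argument gives more than the
original statement: one logarithmic factor drops out of the sampling condition,
whatever the quality of the prior. It also needs no uniform lower bound on the
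sampling probabilities. Without a prior, it shows that additive leverage score
sampling succeeds with $O(rn\log n)$ entries.
\end{abstract}

\section{Introduction}

A low-rank matrix is often determined by a small random portion of its entries,
and can then be found by convex programming \cite{CR,CT}. Let
$\vX^\star\in\R^{n\times n}$ have rank $r$, and let $\Omega$ contain each
position $(i,j)$ independently with probability $p_{ij}\in(0,1]$. The usual
estimator minimizes the nuclear norm $\norm{\cdot}_*$ among the matrices that
agree with $\vX^\star$ on $\Omega$.

In applications such as clustering and collaborative filtering, one may also
have a guess $\vPhi\in\R^{n\times n}$ of the singular directions of
$\vX^\star$. Zhang, Cui and Liu \cite{ZCL} proposed to reward correlation with
this guess by solving
\begin{equation}\label{program}
\min_{\vX\in\R^{n\times n}}\ \norm{\vX}_*-\lambda\ip{\vPhi}{\vX}
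\quad\text{s.t.}\quad X_{ij}=X^\star_{ij}\ \text{ for }(i,j)\in\Omega,
\end{equation}
where $\vPhi$ and $\lambda\ge0$ are fixed before sampling. Their main theorem
gives conditions on $\{p_{ij}\}$ and $\lambda\vPhi$ under which
\eqref{program} returns $\vX^\star$.

In this paper, we prove that theorem, in a stronger form, from a single moment
bound. Khintchine's inequality turns a product of random sampling operators into
a product of operators on nonnegative matrices. These operators enlarge row and
column sums by at most a constant factor in expectation, even if a few entries
are forced into the sample, and this property controls the higher moments. The
same bound yields uniqueness, so we never prove or use a near-isometry property
of the sampling operator.

\begin{table}[t]
\caption{Proofs of exact completion. The fourth column lists the logarithmic
factor needed in addition to $\log n$.}
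\label{table}
\centering
\begin{tabular}{llllp{6.3cm}}
\toprule
Reference & Sampling & Prior & Extra factor & Ingredients\\
\midrule
\cite{ZCL} & Leverage, with a floor & Yes & $\log\frac{\alpha_1^2n}{r\log n}$
 & Golfing, four concentration lemmas, a null space lemma\\
\cite{DC} & Uniform & No & $\log(2\mu r)$ & Golfing, leave-one-out analysis\\
\cite{Hariri} & Uniform & No & None
 & Cumulant expansion of two traces, a bound for cycles of frame vectors,
   a graph count\\
\cite{Yan} & Uniform & No & None
 & Averaged golfing, noncommutative Rosenthal and matrix Chernoff
   inequalities, least-squares correction\\
This paper & Leverage & Yes & None
 & Averaged golfing, Khintchine inequality, row and column sums\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

The golfing scheme of Gross \cite{Gross,Recht} builds a dual certificate by
correcting a residual repeatedly, each time with a fresh batch of samples. Chen
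\cite{Chen} and Chen et al.\ \cite{CBSW} followed the entries, rows and columns
of the residual, and obtained recovery from $O(rn\log^2n)$ samples for
incoherent matrices and for leverage score sampling, respectively. The proof in
\cite{ZCL} runs this scheme from a different starting point. It imports five
lemmas from \cite{CBSW}: four concentration estimates, each in a different norm,
and an inequality on the null space of the sampling operator.

For uniform sampling with coherence $\mu$ and no prior, Ding and Chen \cite{DC}
reduced the second logarithm to $\log(2\mu r)$. Hariri \cite{Hariri} removed it
by a trace expansion of the Neumann series. Yan et al.\ \cite{Yan} removed it by
a different method, which is the closest work to ours. Their certificate is a
sum of U-statistics, which amounts to averaging the golfing scheme over all
orders of the samples. They write its $k$-th term as an average over $k$ disjoint
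blocks and take a moment of order about $(\log n)/k$. The blocking goes back to
Hoeffding \cite{Hoeffding}, and the choice of moment to Cand\`es and Tao
\cite{CT}. Steps 1 and 2 of Appendix \ref{app:thm} are this construction of
\cite{Yan}, written for Bernoulli batches.

Our contribution is the estimate of these terms and the passage from it to
recovery. Yan et al.\ iterate a noncommutative Rosenthal inequality in a norm
with row, column and entrywise parts. They then invert the sampling operator on
the tangent space, using a matrix Chernoff bound. We need neither step. We
iterate Khintchine's inequality in the way that is classical for Rademacher
chaos \cite{Bonami}, and bound the resulting nonnegative polynomial by the moment
argument that Janson, Oleszkiewicz and Ruci\'nski used for subgraph counts
\cite{JOR}.

Nonuniform probabilities cost nothing extra in this approach. Hariri
\cite{Hariri2} obtained a single logarithm for a sampling law built from
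\emph{products} of rounded leverage scores, and left open the \emph{additive}
rule of \cite{CBSW}. The additive rule is the one in \cite{ZCL} and in this
paper. Table \ref{table} compares the proofs.

\subsection{Organization}

Section \ref{sec:prelim} fixes notation and records Khintchine's inequality.
Section \ref{sec:main} states the theorem and relates it to that of \cite{ZCL},
and Section \ref{sec:concl} concludes. Appendix \ref{app:thm} derives the
theorem from the moment bound, which is proved in Appendix \ref{app:lemma}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $n\ge2$ and $r\ge1$. We write $\norm{\cdot}$ for the spectral norm,
$\ip{\vX}{\vY}=\tr(\vX^T\vY)$, and $\circ$ for the entrywise product.
Nonnegativity of matrices and inequalities between them are entrywise.

\subsection{Convex Geometry}

Let $\vX^\star=\vU_r\vSigma_r\vV_r^T$ be a compact SVD, and put
$\vP=\vU_r\vU_r^T$ and $\vQ=\vV_r\vV_r^T$. The tangent space $\mathcal{T}$ at
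$\vX^\star$ and its complement have the orthogonal projections
\begin{equation}\label{proj}
\PT(\vZ)=\vP\vZ+\vZ\vQ-\vP\vZ\vQ,\qquad \PN(\vZ)=\vZ-\PT(\vZ).
\end{equation}
If $\vF$ is the polar factor in a compact SVD of $\PN(\vZ)$, then
$\norm{\vU_r\vV_r^T+\vF}=1$. Pairing this matrix with $\vX^\star+\vZ$ gives the
standard subgradient inequality
\begin{equation}\label{subgrad}
\norm{\vX^\star+\vZ}_*\ge\norm{\vX^\star}_*+\ip{\vU_r\vV_r^T}{\vZ}
+\norm{\PN(\vZ)}_*.
\end{equation}

\subsection{Two Definitions}

\begin{definition}[Leverage scores]
The leverage scores of $\vX^\star$ are $\mu_i=na_i/r$ and $\nu_j=nb_j/r$, where
$a_i=P_{ii}$ and $b_j=Q_{jj}$.
\end{definition}

The next definition divides by the scores, so we take them to be positive. Zero
scores are covered in Remark \ref{rem:small}. Since $\vP$ is an orthogonal
projection,
\begin{equation}\label{facts}
a_i\le1,\qquad P_{ii'}^2\le a_ia_{i'},\qquad \sum_{i'}P_{ii'}^2\le a_i,
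\end{equation}
and the same holds for $\vQ$ and $\{b_j\}$. We use nothing else about the scores.

\begin{definition}[Weighted norms, \cite{CBSW}]
For a nonnegative matrix $\vY$, let
\[
\chi(\vY)=\max\Big\{\max_i\frac1{a_i}\sum_jY_{ij},\
\max_j\frac1{b_j}\sum_iY_{ij}\Big\}
\]
be its largest normalized row or column sum. For any matrix $\vW$, let
\[
\norm{\vW}_{\mu(\infty)}=\max_{i,j}\frac{|W_{ij}|}{\sqrt{a_ib_j}},\qquad
\norm{\vW}_{\mu(\infty,2)}=\chi(\vW\circ\vW)^{1/2}.
\]
\end{definition}

We call $\vW$ \emph{flat} if both norms are at most $1$. Equivalently,
$\vW\circ\vW$ lies in the convex set
\[
\cB=\{\vY:\ \chi(\vY)\le1\ \text{ and }\ 0\le Y_{ij}\le a_ib_j
\text{ for all }i,j\}.
\]

\subsection{Related Results}

We quote one result, the noncommutative Khintchine inequality of Lust-Piquard
\cite{LP}.

\begin{proposition}[Matrix Khintchine inequality, Section 7 of \cite{MJCFT}]
\label{prop:khin}
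Let $\vA_1,\dots,\vA_d$ be fixed real matrices of one size, let
$\varepsilon_1,\dots,\varepsilon_d$ be independent uniform signs, and let
$s\ge1$ be an integer. Then
\[
\E\Big\|\sum_l\varepsilon_l\vA_l\Big\|^{2s}\le\frac{(2s)^s}{2}
\Big(\tr\Big[\Big(\sum_l\vA_l\vA_l^T\Big)^s\Big]
+\tr\Big[\Big(\sum_l\vA_l^T\vA_l\Big)^s\Big]\Big).
\]
In particular, $\E|\sum_l\varepsilon_lc_l|^{2s}\le(2s\sum_lc_l^2)^s$ for real
numbers $c_l$.
\end{proposition}

The statement in \cite{MJCFT} is
$\E\tr[(\sum_l\varepsilon_l\vB_l)^{2s}]\le(2s-1)^s\tr[(\sum_l\vB_l^2)^s]$ for
Hermitian $\vB_l$. The form above follows by taking
$\vB_l=\left[\begin{smallmatrix}\bm0&\vA_l\\ \vA_l^T&\bm0\end{smallmatrix}\right]$.

\section{Performance Guarantees}\label{sec:main}

We now state the recovery guarantee for \eqref{program}. Its proof occupies
Appendices \ref{app:thm} and \ref{app:lemma}.

\begin{theorem}\label{thm:main}
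Put $\vW_0=\vU_r\vV_r^T-\lambda\PT(\vPhi)$ and
\[
\alpha_2=\norm{\lambda\PN(\vPhi)},\qquad
\xi_1=\norm{\vW_0}_{\mu(\infty)},\qquad
\xi_2=\norm{\vW_0}_{\mu(\infty,2)}.
\]
Suppose that $\alpha_2<15/16$ and that, with $C=2^{28}$,
\begin{equation}\label{hyp}
p_{ij}\ge\min\Big\{1,\ C\,\frac{(\mu_i+\nu_j)r\log n}{n}\cdot
\max\{(2\xi_1+\xi_2)^2,1\}\Big\}\qquad\text{for all }i,j.
\end{equation}
Then $\vX^\star$ is the unique solution of \eqref{program} with probability at
least $1-n^{-20}$.
\end{theorem}

\begin{remark}[The original statement]
Theorem 1 of \cite{ZCL} has the same condition on $\alpha_2$. Up to an absolute
constant, it asks $p_{ij}$ to be at least the second term in \eqref{hyp}
multiplied by
\[
\max\Big\{\log\Big(\frac{\alpha_1^2n}{r\log n}\Big),1\Big\},
\qquad\alpha_1=\norm{\vW_0}_F.
\]
This factor is at least $1$, so Theorem \ref{thm:main} contains that theorem.
\end{remark}

\begin{remark}[Small leverage scores]\label{rem:small}
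The last step of the proof in \cite{ZCL} uses
$\min_{i,j}p_{ij}\ge(r\log n)/n$. This does not follow from the stated
hypothesis when some $\mu_i+\nu_j$ is small. Our proof uses no such floor. It
also allows zero scores, provided that $\xi_1$ and $\xi_2$ are finite under the
convention $0/0=0$. In that case, run the proof with every zero $a_i$ or $b_j$
replaced by a sufficiently small positive number. This preserves \eqref{facts},
the values of $\xi_1$ and $\xi_2$, and the strict inequality \eqref{room} below,
which is our only use of \eqref{hyp}.
\end{remark}

When $\lambda=0$ we have $\alpha_2=0$, $\xi_2=1$ and, by the Cauchy--Schwarz
inequality, $\xi_1\le1$. This settles the square case of the question in
\cite{Hariri2} about the additive rule.

\begin{corollary}[No prior information]\label{cor}
If $p_{ij}\ge\min\{1,9C(\mu_i+\nu_j)r\log n/n\}$ for all $i,j$, then nuclear
norm minimization recovers $\vX^\star$ with probability at least $1-n^{-20}$.
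When equality holds, the expected number of samples is at most $18Crn\log n$.
\end{corollary}

\section{Conclusion}\label{sec:concl}

We have derived the recovery theorem of Zhang, Cui and Liu from Khintchine's
inequality and an elementary estimate of row and column sums. By Corollary
\ref{cor}, the order $rn\log n$, obtained in \cite{ZCL} for reliable priors, is
available with no prior at all. The experiments in \cite{ZCL} nevertheless show
a clear gain from a good prior. Our constant is far too large to detect this
gain, and finding the sharp threshold of \eqref{program} as a function of
$\lambda\vPhi$ is a natural next problem.

\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:thm}

We first split the sample into batches and state the moment bound. Set
\[
\xi=\max\{1,\xi_1,\xi_2\},\quad \theta=\frac1{64\xi},\quad
L=\frac{576}{\theta^2},\quad m=35\lceil\log_2n\rceil,\quad
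q_{ij}=L(a_i+b_j).
\]
We often write $e$ for a position $(i,j)$. Since $m<101\log n$, we have
$mL<C\xi^2\log n$, and \eqref{hyp} gives
\begin{equation}\label{room}
mq_e<p_e\qquad\text{whenever }p_e<1.
\end{equation}
For $1\le t\le m$ and every position $e$, let $\delta_{t,e}$ be independent
Bernoulli variables, with mean $q_e$ if $p_e<1$ and mean $0$ if $p_e=1$. By
\eqref{room}, the event $\max_t\delta_{t,e}=1$ has probability at most $p_e$. We
may therefore couple these variables with $\Omega$ so that $\delta_{t,e}=0$
whenever $e\notin\Omega$.

Let $\cH_t$ be the self-adjoint operator that multiplies entry $e$ by
\[
h_{t,e}=(\E\delta_{t,e}-\delta_{t,e})/q_e .
\]
This multiplier equals $1$ at every unobserved position, so
\begin{equation}\label{fix}
\cH_t(\vZ)=\vZ\qquad\text{for every $\vZ$ that vanishes on $\Omega$}.
\end{equation}
We measure matrices in the norm
$\norm{\vG}_\sharp=\max\{\norm{\vG},\norm{\PT(\vG)}_{\mu(\infty)}\}$. The
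following lemma is proved in Appendix \ref{app:lemma}.

\begin{lemma}\label{lm:moment}
Let $\vW$ be a fixed flat matrix. Let $I_1,\dots,I_k$ be disjoint subsets of
$\{1,\dots,m\}$, called blocks, each of size $s\ge1$, and put
$\bH_u=s^{-1}\sum_{t\in I_u}\cH_t$. Then the matrix
$\vG=\bH_k\PT\bH_{k-1}\cdots\PT\bH_1(\vW)$ satisfies
\[
\E\norm{\vG}_\sharp^{2s}\le4n^3(144/L)^{ks}.
\]
\end{lemma}

We apply it to the family
\[
\mathcal{W}=\{\vW_0/\xi\}\cup
\big\{\sqrt{a_ib_j}\,\ve_i\ve_j^T:\ 1\le i,j\le n\big\},
\]
where $\ve_1,\dots,\ve_n$ is the standard basis. All its members are flat, by
the choice of $\xi$ and because $a_i,b_j\le1$.

1) \textbf{A telescoping identity}. For $\vW\in\mathcal{W}$ and $1\le k\le m$,
let $\vD_k=\vD_k(\vW)$ be the average of
\[
\cH_{t_k}\PT\cH_{t_{k-1}}\cdots\PT\cH_{t_1}(\vW)
\]
over all $k$-tuples of distinct indices in $\{1,\dots,m\}$. If $\vZ$ vanishes on
$\Omega$, then \eqref{fix} lets us drop the leftmost operator when pairing with
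$\vZ$. Hence $\ip{\vD_1}{\vZ}=\ip{\vW}{\vZ}$ and
$\ip{\vD_{k+1}}{\vZ}=\ip{\PT(\vD_k)}{\vZ}$ for $k<m$. Splitting each $\vD_k$
along $\mathcal{T}$ and $\mathcal{T}^\bot$ gives
\begin{equation}\label{telescope}
\ip{\vW}{\vZ}=\sum_{k=1}^m\ip{\vD_k}{\PN(\vZ)}+\ip{\PT(\vD_m)}{\vZ}.
\end{equation}

2) \textbf{The bound on $\vD_k$}. Let $s=\lfloor m/k\rfloor$, so that
$ks\ge m/2$. Averaging the matrix $\vG$ of Lemma \ref{lm:moment} over all
choices of $I_1,\dots,I_k$ gives $\vD_k$, since every tuple of distinct indices
receives the same weight. By Jensen's inequality,
$\E\norm{\vD_k}_\sharp^{2s}\le4n^3(\theta^2/4)^{ks}$. By Markov's inequality,
\[
\mathbb{P}\{\norm{\vD_k}_\sharp>\theta^k\}\le4n^3\,4^{-ks}\le4n^3\,2^{-m}
\le4n^{-32}.
\]
There are at most $2n^2m$ pairs $(\vW,k)$, and $8m\le280n\le n^{10}$. So, with
probability at least $1-n^{-20}$,
\begin{equation}\label{good}
\norm{\vD_k(\vW)}_\sharp\le\theta^k\qquad
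\text{for all }\vW\in\mathcal{W}\text{ and }1\le k\le m.
\end{equation}

3) \textbf{Recovery}. Assume \eqref{good}, and let $\vZ\ne\bm0$ vanish on
$\Omega$. Put $z=\max_{\vW\in\mathcal{W}}|\ip{\vW}{\vZ}|$. Then
$\sqrt{a_ib_j}\,|Z_{ij}|\le z$ for all $i,j$. It follows that $z>0$, and that
the last term of \eqref{telescope} is at most $n^2\theta^mz\le z/2$ in absolute
value. Thus \eqref{telescope} yields $z\le2\theta\norm{\PN(\vZ)}_*+z/2$, that is,
\[
0<z\le4\theta\norm{\PN(\vZ)}_*.
\]
In particular, $\PN(\vZ)\ne\bm0$ and
$|\ip{\vW_0}{\vZ}|\le\xi z\le\frac1{16}\norm{\PN(\vZ)}_*$. By \eqref{subgrad},
moving from $\vX^\star$ to $\vX^\star+\vZ$ raises the objective of
\eqref{program} by at least
\[
\ip{\vW_0}{\vZ}+\norm{\PN(\vZ)}_*-\ip{\lambda\PN(\vPhi)}{\PN(\vZ)}
\ge\Big(\frac{15}{16}-\alpha_2\Big)\norm{\PN(\vZ)}_*>0.
\]
Every feasible point other than $\vX^\star$ has this form, so the theorem
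follows. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lm:moment}}\label{app:lemma}

We begin with a deterministic fact. By \eqref{proj}, the coefficient of
$Z_{i'j'}$ in entry $(i,j)$ of $\PT(\vZ)$ is
\[
\Pi_{ij,i'j'}=P_{ii'}\bm1_{j=j'}+\bm1_{i=i'}Q_{jj'}-P_{ii'}Q_{jj'}.
\]
Variances will pass from one block to the next through the linear map
\[
\cK(\vY)_{ij}=\sum_{i',j'}\frac{\Pi_{ij,i'j'}^2}{a_{i'}+b_{j'}}\,Y_{i'j'}.
\]

\begin{lemma}\label{lm:sums}
If $\vY$ is nonnegative and $\chi(\vY)\le1$, then $\cK(\vY)\in9\cB$.
\end{lemma}

\begin{IEEEproof}
Put $A_{ii'}=P_{ii'}^2/a_{i'}$ and $B_{jj'}=Q_{jj'}^2/b_{j'}$. The square of a
sum of three terms is at most three times the sum of their squares, and
$a_{i'}+b_{j'}$ is at least each of $a_{i'}$, $b_{j'}$ and $a_{i'}b_{j'}$. Hence
\[
\bm0\le\cK(\vY)\le3\,(\vA\vY+\vY\vB^T+\vA\vY\vB^T).
\]
By \eqref{facts}, we have $A_{ii'}\le a_i$, $\sum_{i'}A_{ii'}a_{i'}\le a_i$ and
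$\sum_iA_{ii'}\le1$. These show, respectively, that $\vA\vY$ has entries at most
$a_ib_j$, row sums at most $a_i$ and column sums at most $b_j$. So
$\vA\vY\in\cB$. By symmetry $\vY\vB^T\in\cB$, and therefore also
$\vA(\vY\vB^T)\in\cB$.
\end{IEEEproof}

We now prove Lemma \ref{lm:moment} in three steps.

1) \textbf{Random signs}. Let $f$ be convex, let $\delta'$ be an independent copy
of a Bernoulli variable $\delta$, and let $\varepsilon$ be an independent uniform
sign. The usual symmetrization gives
\[
\E f(\E\delta-\delta)\le\E f(\delta'-\delta)
=\E f(\varepsilon\delta'-\varepsilon\delta)\le\E f(2\varepsilon\delta).
\]
As the blocks are disjoint, $\vG$ is affine in each single variable $h_{t,e}$,
and so $\norm{\vG}_\sharp^{2s}$ is convex in it. We may thus replace the
$h_{t,e}$, one at a time, by $2\varepsilon_{t,e}\delta_{t,e}/q_e$ with
independent signs, without decreasing $\E\norm{\vG}_\sharp^{2s}$. We keep the
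names $\bH_u$ and $\vG$ after this replacement.

Given the $\delta$'s, the operator $\bH_u$ now multiplies entry $(i,j)$ by a
linear combination of signs with variance
\begin{equation}\label{variance}
\frac{1}{2s}\cdot\frac8L\cdot\frac{\rho_{u,ij}}{a_i+b_j},\qquad
\text{where}\quad\rho_{u,e}=\frac1{sq_e}\sum_{t\in I_u}\delta_{t,e}.
\end{equation}
Let $\cR_u$ multiply entry $e$ by $\rho_{u,e}$, and define the nonnegative matrix
\begin{equation}\label{defS}
\vS=\cR_k\cK\cR_{k-1}\cdots\cK\cR_1(\vW\circ\vW).
\end{equation}

2) \textbf{The expectation over the signs}. Fix the $\delta$'s. Put
$\vM_0=\vW$ and $\vM_u=\PT\bH_u(\vM_{u-1})$, and let $\vN_u$ have entries
$(\E_\varepsilon|(\vM_u)_{ij}|^{2s})^{1/s}$. The matrix $\vM_{u-1}$ depends only
on the signs of the blocks before $u$. Apply the scalar case of Proposition
\ref{prop:khin} to the signs of block $u$, and then the triangle inequality in
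$L^s$ to the earlier signs. By \eqref{variance}, the result is
\[
\vN_u\le(8/L)\,\cK\cR_u(\vN_{u-1}).
\]
Starting from $\vN_0=\vW\circ\vW$, we obtain
\begin{equation}\label{iterate}
\cR_k(\vN_{k-1})\le(8/L)^{k-1}\vS,\qquad \vN_k\le(8/L)^k\cK(\vS).
\end{equation}
Since $\PT(\vG)=\vM_k$, the second bound and Lemma \ref{lm:sums} give, on summing
over the entries,
\[
\E_\varepsilon\norm{\PT(\vG)}_{\mu(\infty)}^{2s}
\le n^2(8/L)^{ks}\,(9\chi(\vS))^s.
\]
Next apply the matrix case of Proposition \ref{prop:khin} to
$\vG=\bH_k(\vM_{k-1})$ and the signs of block $k$. Each coefficient matrix
$\vA_l$ is a multiple of some $\ve_i\ve_j^T$. Hence $2s\sum_l\vA_l\vA_l^T$ is
diagonal, with $i$-th entry
\[
\frac8L\sum_j\frac{\rho_{k,ij}}{a_i+b_j}\,(\vM_{k-1})_{ij}^2 .
\]
By the triangle inequality, the first bound in \eqref{iterate} and
$a_i+b_j\ge a_i$, this entry has $L^s$ norm at most $(8/L)^k\chi(\vS)$. The
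same argument with columns applies to $2s\sum_l\vA_l^T\vA_l$. Therefore
$\E_\varepsilon\norm{\vG}^{2s}\le n(8/L)^{ks}\chi(\vS)^s$, and altogether
\begin{equation}\label{signs}
\E_\varepsilon\norm{\vG}_\sharp^{2s}\le2n^2(8/L)^{ks}\,(9\chi(\vS))^s.
\end{equation}

3) \textbf{The expectation over the sample}. Let $x$ be one of the $2n$
normalized row and column sums of $\vS$. For a set $J$ of pairs $(t,e)$, write
$\delta_J=\prod_{(t,e)\in J}\delta_{t,e}$. By \eqref{defS}, we have
$x=\sum_Jc_J\delta_J$, where the $c_J\ge0$ are deterministic and each $J$ has
one pair from each block. Let $x_F$ denote $x$ with the variables indexed by a
set $F$ fixed at $1$. We claim that
\begin{equation}\label{planted}
\E x_F\le2\cdot18^{k-1}\qquad\text{if $F$ has at most $s$ pairs from each block}.
\end{equation}

The blocks are independent, so $\E x_F$ is computed from \eqref{defS} by
replacing each $\cR_u$ with its mean $\cR_u^F$ after the variables in $F$ are
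fixed. Let $\vY\in\cB$. The free variables contribute at most $\vY$ to
$\cR_u^F(\vY)$. Each of the at most $s$ fixed variables adds, to a single entry
$(i,j)$, the amount
\[
\frac{Y_{ij}}{sq_{ij}}\le\frac{a_ib_j}{s(a_i+b_j)}\le\frac{\min\{a_i,b_j\}}{s}.
\]
Thus $\chi(\cR_u^F(\vY))\le2$, and Lemma \ref{lm:sums} shows that $\cK\cR_u^F$
maps $\cB$ into $18\cB$. Since $\vW\circ\vW\in\cB$, this proves \eqref{planted}.

For $0\le d<s$, expand $d$ of the factors of $x^{d+1}$, and write
$F=J_1\cup\dots\cup J_d$. By independence, $\E[\delta_Fx]=\E\delta_F\cdot\E x_F$.
So \eqref{planted} gives
\[
\E x^{d+1}=\sum_{J_1,\dots,J_d}c_{J_1}\cdots c_{J_d}\,\E\delta_F\cdot\E x_F
\le2\cdot18^{k-1}\,\E x^d .
\]
Hence $\E[(9x)^s]\le18^{ks}$. Summing over the rows and columns, we get
$\E[(9\chi(\vS))^s]\le2n\cdot18^{ks}$. Together with \eqref{signs}, this yields
$\E\norm{\vG}_\sharp^{2s}\le4n^3(144/L)^{ks}$. \hfill$\blacksquare$

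\end{document}
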